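# THE COST OF A PREDEFINED CUSTOMER ORDER IN SINGLE VEHICLE ROUTING WITH UNIFIED LOAD AND STOCHASTIC DISCRETE DEMANDS

Claude

*Autonomous unpublished manuscript*

We consider a vehicle that delivers $K$ products, stored together in one compartment of capacity $Q$, to customers with random discrete demands. The travel costs are metric, the demands of different customers are independent, and no customer's total demand exceeds $Q$. The service of each customer must be completed before another customer is visited. We compare the best predefined customer order, operated with optimal loading and restocking, with the best policy that selects the customers dynamically. We prove that the worst-case ratio of their expected costs equals, up to absolute constant factors,
$$\sqrt{k\,\bigl(1+\log_2\min\{k,Q/k\}\bigr)},\qquad k=\min\{K,Q\},$$
for all $K$ and $Q$. In particular, it is of order $\sqrt{K\log K}$ when $K\ge2$ and $Q\ge K^2$. The lower bound holds even if the demands for different products are independent. It uses very many customers, but a ratio of order $\sqrt K/\log^2K$ is already attained with $\lceil K^{3/2}\rceil$ customers. We also prove that the worst-case ratio has the same order of magnitude in the periodic infinite-horizon problem under the average-cost criterion.

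## 1. INTRODUCTION

In the vehicle routing problem with stochastic demands, a vehicle learns the demand of a customer only on arrival, and it has to return to the depot whenever its stock proves insufficient. The problem has been studied mainly in two forms. In the first, the order of the customers is fixed in advance and only the restocking decisions react to the observed demands (Bertsimas [2], Yang, Mathur, and Ballou [12]). In the second, known as reoptimization, the next customer is also selected during the route (Secomandi and Margot [10]). A fixed order is easier to operate and leads to a much smaller dynamic program, so it is important to know how much it can cost. Florio et al. [5] describe the benefit of reordering as a long-standing question and study it computationally. Bertazzi and Secomandi [1] analyzed the related worst-case benefit of preventive restocking.

For a single product, a fixed order loses at most a constant factor. Gupta, Nagarajan, and Ravi [6] proved this for general independent demands. Recently, Zhao and Xiao [13] showed that the exact factors are 2 for splittable and 3 for unsplittable deliveries, even against policies that may postpone the service of a customer.

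Tatarakis and Minis [11] studied the delivery of several products in a predefined order. Each product may have its own compartment (see also Pandelis, Kyriakidis, and Dimitrakos [9]), or all products may share one compartment. In the latter case, called unified load, the driver chooses the composition of the load at every visit to the depot. Pandelis, Karamatsoukis, and Kyriakidis [8] proved that the optimal policy for unified load has a threshold structure for every number $K$ of products, in both a finite-horizon and a periodic setting. They proposed the problem without a predefined order as a subject for further research. To our knowledge, it has not been known whether a predefined order remains within a constant factor of optimal in this model.

In the present paper, we show that it does not, and we determine the worst-case loss up to absolute constant factors for every $K$ and every capacity $Q$. We keep the model of [8]. In particular, customers have independent demands, and the service of a customer is never postponed. The worst-case ratio is of order $\sqrt Q$ for $Q\le K$, of order $\sqrt{K(1+\log(Q/K))}$ for $K\le Q\le K^2$, and of order $\sqrt{K(1+\log K)}$ for $Q\ge K^2$. The loss arises because a vehicle can run out of one product while it is almost full. A dynamic policy can then turn to customers who are unlikely to ask for that product.

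The closest work outside routing is that of Dean, Goemans, and Vondrák [3] on stochastic packing with $d$ resources. They proved that the benefit of adaptivity is $\Theta(\sqrt d)$ for set packing and $O(d)$ for general packing. In their problem the capacity of each resource is given and one packing is selected. Here all customers must be served, travel is costly, and the capacities are chosen anew for every trip. A lower bound must therefore defeat every composition of the load, while an upper bound can exploit the freedom to change it. We borrow the collision (birthday) argument of [3], the use of truncated means along an adaptive trajectory from [4], and the idea of obtaining a nonadaptive policy by simulating an adaptive one, as in Gupta, Nagarajan, and Singla [7]. The main new ingredients are a rule for allocating the free space of the compartment and a multiscale construction that shows the resulting bound to be tight.

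Section 2 describes the model and states the finite-horizon results. The upper bound is proved in Section 3 and the lower bounds in Section 4. Section 5 treats the infinite-horizon problem, and Section 6 contains our conclusions.

## 2. THE FINITE-HORIZON PROBLEM

Node $0$ is the depot and nodes $1,\dots,N$ are the customers. The travel costs $c_{vv'}$ between distinct nodes are positive and symmetric, and they satisfy the triangle inequality. For a nonnegative vector $x$ we write $|x|=\sum_i x_i$. Inequalities between vectors are componentwise. A *load* is a vector $\theta\in\mathbb Z_+^K$ with $|\theta|\le Q$.

The demand of each customer is a random vector in $\mathbb Z_+^K$ with known distribution and total at most $Q$. Different customers have independent demands, but the demands of one customer for different products may be dependent. A demand is revealed at the first visit. If it cannot be met from the stock, the vehicle goes to the depot and returns with the missing items before it visits any other customer. The vehicle may also go to the depot after any completed service. At the depot it may replace its stock by any load. The route starts and ends at the depot.

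A *dynamic policy* bases all its decisions, including the choice of the next customer, on the observed history. Let $R$ be the minimum expected cost over these policies. A *predefined-order policy* fixes the order of the customers in advance, but may base all loading and restocking decisions on the history. Let $F$ be the minimum expected cost over these policies. Thus $F$ is the value of the dynamic program of [8], minimized over all $N!$ orders, and $F\ge R$.

Let $\rho(K,Q)$ be the supremum of $F/R$ over all instances with $K$ products and capacity $Q$. We define
$$k=\min\{K,Q\},\qquad \Lambda=1+\log_2\min\{k,Q/k\},\qquad \Phi=\sqrt{k\Lambda}.$$

**THEOREM 1:** *There is an absolute constant $c>0$ such that, for all positive integers $K$ and $Q$,*
$$c\,\Phi\le\rho(K,Q)\le 2^{11}\,\Phi .$$
*The lower bound holds even for instances in which all customers are equally far from the depot and the demands for different products are independent.*

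The instances that attain the lower bound have very many customers. The next theorem shows that a polynomial loss does not depend on this feature.

**THEOREM 2:** *There is an absolute constant $c'>0$ such that, for all sufficiently large $K$, some instance with $Q=K$, $N=\lceil K^{3/2}\rceil$ and independent $\{0,1\}$-valued demands satisfies $F/R\ge c'\sqrt K/(\ln K)^2$.*

We use the following terms. A load *covers* a set of customers if the sum of their demand vectors is at most that load. A *trip* is the part of a route between two successive visits to the depot. A trip may begin by completing an interrupted service, and it then makes first visits to new customers. All these new customers, except possibly the last, are served in full from the stock.

## 3. THE UPPER BOUND

We call a list $I=(v_1,\dots,v_m)$ of customers *safe* if some load covers $v_1,\dots,v_{m-1}$ with probability at least $1/2$. Every list of one customer is safe. Let $\lambda(I)$ be the cost of the tour $0\to v_1\to\cdots\to v_m\to0$.

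**LEMMA 1:** *A safe list $I$ can be served in its given order, starting and ending at the depot, at expected cost at most $4\lambda(I)$.*

PROOF: Let $\theta$ be a load as in the definition. In one attempt the vehicle loads $\theta$ and follows the unserved part of the list, until the list ends or a shortage occurs. It then returns to the depot. After a shortage it makes one more round trip to deliver the missing items. By the triangle inequality, an attempt costs at most $2\lambda(I)$.

The demands of the unvisited customers are independent of the past. Hence each attempt finishes the list with conditional probability at least $1/2$, and the expected number of attempts is at most 2. ■

**LEMMA 2:** *Let $Y_1,\dots,Y_m$ be independent random variables with values in $[0,r]$, where $r>0$. Let $X=\sum_tY_t$ and $\mu=EX$. Then $\Pr(X>r+s)\le\mu^2/(rs)$ for every $s>0$.*

PROOF: If $X>r+s$, then $X-Y_t>s$ for every $t$, and so $\sum_tY_t(X-Y_t)>rs$. This nonnegative sum has expectation $\sum_{t\ne t'}EY_t\,EY_{t'}\le\mu^2$. The result follows from Markov's inequality. ■

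Consider any dynamic policy. A *segment* is a series of consecutive first visits $v_1,\dots,v_\tau$ within one trip, such that the membership of each visit in the segment is determined before the demand at that visit is revealed. We will cut a realized segment into safe lists. Safety always refers to fresh, independent demands of the listed customers, and not to the demands that produced the segment.

**LEMMA 3:** *Every segment can be cut into safe lists so that the expected number of lists, given the history at the start of the segment, is at most $60\Phi$.*

PROOF: Let $r^t$ be the stock on arrival at $v_t$, let $\xi^t$ be the demand observed there, and put $\theta=r^1$. At most $k$ coordinates of $\theta$ are positive. The free space $S_t=Q-|r^t|$ is non-decreasing in $t$.

Put $\sigma_w=2^wQ/k$ for integers $0\le w\le\log_2k$. Step $t$ belongs to the *initial phase* if $S_t<\sigma_0$, and to *phase $w$* if $\sigma_w\le S_t<2\sigma_w$. The number of possible phases is $J\le2+\log_2k$.

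A demand $x$ is *regular* at a step $t$ of phase $w$ if $x\le r^t$ and $|x|\le\sigma_w$. In the initial phase we use the same definition with $\sigma_0$. Define
$$
\psi_t(x)=\begin{cases}
1,&\text{if $x$ is not regular},\\[2pt]
|x|/\sigma_0,&\text{if $x$ is regular and $t$ is in the initial phase},\\[2pt]
\displaystyle\sum_{i:\,r^t_i>0}\frac{x_i}{\sqrt{\sigma_w r^t_i}},&\text{if $x$ is regular and $t$ is in phase $w$}.
\end{cases}
$$
The *weight* $\omega_t$ of step $t$ is the mean of $\psi_t$ under the demand distribution of $v_t$. The customer $v_t$, the stock $r^t$ and the event $\{\tau\ge t\}$ are determined before $\xi^t$ is revealed. Therefore
$$E\sum_{t\le\tau}\omega_t=E\sum_{t\le\tau}\psi_t(\xi^t).\tag{1}$$

*Step 1: Customers of small total weight can be covered.* Fix a realized segment and steps $a,\dots,b$ of one phase with $\sum_{t=a}^b\omega_t\le1/2$. Draw fresh demands for $v_a,\dots,v_b$. Let $Y^t$ be the fresh demand of $v_t$ if it is regular at step $t$, and $0$ otherwise. Put $X=\sum_{t=a}^bY^t$ and $\mu=EX$.

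Write $\sum_{t=a}^b\omega_t=H+W$, where $H$ is the sum of the probabilities of irregular demands. We will find a load $\theta'$ with $\Pr(X\not\le\theta')\le W$. This load then covers $v_a,\dots,v_b$ with probability at least $1-H-W\ge1/2$. We may assume that $\mu\neq0$.

In the initial phase, load $\lfloor\sigma_0\rfloor$ items of each product with $\theta_i>0$. This is feasible because $k\sigma_0=Q$. Since $X$ is integer-valued, Markov's inequality gives $\Pr(X\not\le\theta')\le|\mu|/\sigma_0=W$.

In phase $w$ we have $Y^t\le r^t\le r^a$. For the products with $\mu_i>0$, put
$$y_i=\frac{\mu_i}{\sqrt{r^a_i}},\qquad s_i=\sigma_w\frac{y_i}{|y|},\qquad \theta'_i=\lfloor r^a_i+s_i\rfloor,$$
and load nothing of the other products. This is feasible because $|r^a|+\sigma_w\le Q$. The inequality $r^t\le r^a$ also gives $|y|/\sqrt{\sigma_w}\le W$. By Lemma 2,
$$\Pr(X\not\le\theta')\le\sum_{i:\,\mu_i>0}\frac{\mu_i^2}{r^a_is_i}=\frac{|y|^2}{\sigma_w}\le W^2\le W .$$

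Now scan each phase in order. Close the current list as soon as its weight exceeds $1/2$, or when the phase ends. Without its last customer, each list has weight at most $1/2$. Hence all the lists are safe, and their number is at most
$$J+2\sum_{t\le\tau}\omega_t.\tag{2}$$

*Step 2: The total weight is small.* We bound $\sum_t\psi_t(\xi^t)$ for every realization. An irregular demand either ends the trip or moves the free space into a later phase. It is therefore the last step of its phase, and the irregular steps contribute at most $J$. The regular steps of the initial phase consume less than $2\sigma_0$ items, so they contribute at most 2.

Consider a phase $w$ that has a regular step. Let $\Delta_{wi}$ be the decrease of the square root of the stock of product $i$ during the regular steps of this phase. Since $x/\sqrt r\le2(\sqrt r-\sqrt{r-x})$ for $0\le x\le r$, these steps contribute at most
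$$\frac{2}{\sqrt{\sigma_w}}\sum_i\Delta_{wi}.$$
Here and below, sums over $i$ are restricted to $\theta_i>0$.

Let $x_{wi}$ be the consumption of product $i$ from the start of the segment through the last regular step of phase $w$. The free space after that step is less than $3\sigma_w$, so $\sum_ix_{wi}\le3\sigma_w$. Moreover,
$$\Delta_{wi}\le\sqrt{\theta_i}-\sqrt{\theta_i-x_{wi}}\le\frac{x_{wi}}{\sqrt{\theta_i}}.\tag{3}$$
Put $\alpha_w=\sum_i\Delta_{wi}/\sqrt{\theta_i}$, with $\alpha_w=0$ for phases without a regular step. By (3) and the Cauchy–Schwarz inequality,
$$\sum_i\Delta_{wi}\le\sum_i\sqrt{x_{wi}}\,\Bigl(\frac{\Delta_{wi}}{\sqrt{\theta_i}}\Bigr)^{1/2}\le\sqrt{3\sigma_w\alpha_w}.$$
Thus the regular steps of phase $w$ contribute at most $2\sqrt{3\alpha_w}$.

We have two bounds on the numbers $\alpha_w$. First, $\sum_w\Delta_{wi}\le\sqrt{\theta_i}$ gives $\sum_w\alpha_w\le k$. Second, (3) and $\theta_i\ge1$ give $\alpha_w\le3\sigma_w$. The second bound yields
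$$\sum_{w:\,\sigma_w\le k}\sqrt{\alpha_w}\le\frac{\sqrt{3k}}{1-2^{-1/2}}\le6\sqrt k .$$
Every other phase has $\max\{k,Q/k\}\le\sigma_w\le Q$, so there are at most $\Lambda$ of them. By the first bound and the Cauchy–Schwarz inequality, the sum of $\sqrt{\alpha_w}$ over these phases is at most $\sqrt{k\Lambda}$. Consequently $\sum_w\sqrt{\alpha_w}\le7\Phi$, and
$$\sum_{t\le\tau}\psi_t(\xi^t)\le J+2+14\sqrt3\,\Phi\le J+2+25\Phi .$$
By (1) and (2), the expected number of lists is at most $3J+4+50\Phi$. Finally, $3J+4\le10+3\log_2k\le10\sqrt k\le10\Phi$. ■

PROOF OF THE UPPER BOUND IN THEOREM 1: Run an optimal dynamic policy. At each first visit, record the cost $d>0$ incurred since the vehicle last left the depot. Within each trip, the first visits with $2^z\le d<2^{z+1}$, where $z\in\mathbb Z$, form a segment, which we call a segment of *scale* $2^z$. The scale is known at the start of the segment. The scales that occur in one trip sum to at most twice the cost of that trip.

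Cut all segments as in Lemma 3. By the triangle inequality, a list $I$ from a segment of scale $2^z$ has $\lambda(I)\le4\cdot2^z$. Conditioning at the start of each segment, we obtain
$$E\sum_I\lambda(I)\le4\cdot60\Phi\cdot2R=480\,\Phi R .$$
Fix a realization for which $\sum_I\lambda(I)\le480\,\Phi R$. Its lists partition the customers, and their concatenation is a predefined order. Serving the lists one after another as in Lemma 1 gives $F\le1920\,\Phi R$. ■

*Remark 1:* The order in this proof is simply the order in which the dynamic policy visits the customers in one simulated run. The loads, however, are different from those of the dynamic policy. The free space is divided among the products in proportion to the truncated mean demand divided by the square root of the simulated stock.

## 4. THE LOWER BOUNDS

In this section $c_{0v}=1$ for every customer $v$, so every trip costs at least 2.

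**LEMMA 4:** *Let $\mathcal G$ be a set of at least $m$ customers. Suppose that no load covers any $m$ members of $\mathcal G$ with probability greater than $1/2$. Then $F\ge|\mathcal G|/m$.*

PROOF: Consider a predefined-order policy and condition on the history at the start of a trip. Divide the unvisited members of $\mathcal G$, in their predefined order, into consecutive groups of $m$. If the trip makes first visits to more than $am$ of them, then its load covers each of the first $a$ groups. By independence, this has probability at most $2^{-a}$.

Hence a trip makes, in conditional expectation, at most $m\sum_{a\ge0}2^{-a}=2m$ first visits to $\mathcal G$. Summing over the trips shows that their expected number is at least $|\mathcal G|/(2m)$. ■

If the demands for different products are independent and $X$ is the total demand of a set of customers, then
$$\Pr(X\le\theta)\le\exp\Bigl(-\sum_i\Pr(X_i>\theta_i)\Bigr).\tag{4}$$
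We begin with Theorem 2, whose proof shows the basic mechanism.

PROOF OF THEOREM 2: Put $s=32\ln K$, $D=2Ns/K$, $p=1/(4sD)$ and $m=\lceil16\sqrt K/(sp)\rceil$. Then $m=\Theta(K\ln K)$, and $K\le m\le N$ for large $K$. We claim that there is a bipartite graph between customers and products with the following properties:

(i) every customer has degree at most $2s$, and every product has degree at most $D$;

(ii) any $m$ customers and any set of at least $K/2$ products are joined by at least $ms/4$ edges.

To see this, include each edge independently with probability $s/K$. By the Chernoff bounds, (i) fails with probability at most $Ne^{-s/3}+Ke^{-D/6}$. Property (ii) fails with probability at most $2^KN^me^{-ms/16}\le(2N/K^2)^m$. Both quantities tend to zero.

Each customer demands one item of each adjacent product independently with probability $p$. The cost between any two customers is $1/N$.

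Consider the following dynamic policy. Each trip starts with one item of every product and goes through the unserved customers in index order. It skips a customer if any adjacent product has been used up. No shortage occurs, and each trip costs at most 3. A given customer is skipped only if another unserved customer demands one of its adjacent products, which has conditional probability at most $2sDp=1/2$. The expected number of trips is thus at most $\sum_{a\ge0}\min\{1,N2^{-a}\}$, and $R=O(\ln K)$.

Now take any load $\theta$ and any $m$ customers. Since $Q=K$, the set $A=\{i:\theta_i\le1\}$ has at least $K/2$ members. Let $d_i$ be the number of chosen customers adjacent to $i$, and put $d=\sum_{i\in A}d_i$. By (ii), $d\ge ms/4\ge\max\{2K,4\sqrt K/p\}$. Since $d_ip\le1/2$,
$$\sum_{i\in A}\Pr(X_i\ge2)\ge\sum_{i\in A}\binom{d_i}{2}\frac{p^2}{2}\ge\frac{p^2}{4}\Bigl(\frac{d^2}{K}-d\Bigr)\ge\frac{p^2d^2}{8K}\ge2 .$$
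By (4) and Lemma 4, $F\ge N/m=\Omega(\sqrt K/\ln K)$. ■

To obtain the exact order in Theorem 1 we use $L$ levels of about $n$ products each, with geometrically increasing quantities. A dynamic policy will serve $n$ customers per level in one trip. A predefined order will serve only $O(\sqrt n)$ customers of a suitable class per trip, from all levels together. The difficulty is to prevent it from serving about $\sqrt{n/L}$ customers from each level, which would remove the logarithm from the bound.

**Products.** Put $B=2^{14}$. Let $L$ be a positive integer and $n$ a power of 256 such that
$$n\ge2^{64L},\qquad 4nL\le K,\qquad 2nB^{L-1}\le Q.\tag{5}$$
Level $\ell\in\{1,\dots,L\}$ consists of *families* $j=0,\dots,\ell-1$. Family $j$ consists of $32^j$ numbered *batches*, each containing $n_j=n/256^j$ products. Each level therefore has fewer than $8n/7$ products.

We define a *standard load* $\theta^*$ with $|\theta^*|=Q$. Let $Q_0$ be the sum, over $\ell\le L$, of $B^{\ell-1}$ times the number of products of level $\ell$. Then $Q_0<2nB^{L-1}\le Q$. For every product of level $\ell$, set
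$$\theta^*_i=u_\ell:=\lfloor Q/Q_0\rfloor B^{\ell-1}.$$
The capacity left over is less than $Q_0<2nu_L$. Distribute it among $2n$ further products, with at most $u_L$ items each, and call these products level $L+1$. We have used at most $4nL$ products. The others are never demanded and will be ignored.

**Requests.** There are $T=nL$ steps, divided into $L$ consecutive *stages* of $n$ steps. For each $j<\ell$, divide stage $\ell$ into $32^j$ equal consecutive periods, and let $b_j(t)$ be the number of the period that contains step $t$. Put
$$q=n^{-5/4},\qquad p_j=\frac{32^j}{128\,n}.$$
For a step $t$ of stage $\ell$, the *request* $\eta^t$ is a random vector with independent coordinates, defined as follows.

(a) A product $i$ of a level above $\ell$ is requested in amount $\theta_i^*$ with probability $q$.

(b) A product of level $\ell$, family $j$ and batch $b=b_j(t)$ is requested in amount $u_\ell$ with probability $p_j$.

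(c) A product of level $\ell$, family $j$ and batch $b<b_j(t)$ is requested in amount $u_\ell/32^j$ with probability $p_j$.

In all other cases the request is zero. All the amounts are integers. The rare requests (a) will force a successful load to retain nearly all the standard quantities of the higher levels. The requests (b) and (c) will produce collisions that the remaining space cannot absorb.

**Customers.** A customer of *type* $(t,r)$, where $r\le\theta^*$, has the demand
$$\xi_i=\eta^t_i\,\mathbf 1(\eta^t_i\le r_i)\quad\text{for every product } i,$$
formed with its own independent copy of $\eta^t$. The pair $(t,r)$ is a fixed label, so different customers have independent demands. The coordinates of $\xi$ are also independent, and $|\xi|\le Q$.

Define a Markov chain by $r^1=\theta^*$ and $r^{t+1}=r^t-\xi$, where $\xi$ is a demand of type $(t,r^t)$. Its coordinates evolve independently. The instance has $M\Pr(r^t=r)$ customers of each type $(t,r)$ with $t\le T$. Here $M$ is a large multiple of $T$ and of the denominators of these rational probabilities. Thus $N=MT$. The cost between any two customers is $1/T$.

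**LEMMA 5:** *If $M$ is sufficiently large, then $R\le11M$.*

PROOF: Plan $M'=M-M/T$ trips with load $\theta^*$. At step $t$ of a trip, if the stock is $r$, visit an unserved customer of type $(t,r)$. No shortage occurs, and each trip costs at most 3. If a required type is no longer available, return to the depot and abandon the plan. In either case, finish by serving the remaining customers separately, at cost at most 4 each.

The planned trips can be coupled with $M'$ independent copies of the chain. These copies require a binomial number of customers of type $(t,r)$, with mean $(1-1/T)M\Pr(r^t=r)$. There are finitely many types. By the law of large numbers, the plan is abandoned with probability at most $1/T$ when $M$ is large. If it is not abandoned, exactly $M$ customers remain. Hence $R\le3M+4M+4MT/T=11M$. ■

Consider a type $(t,r)$ with $t$ in stage $\ell$. A product of level $\ell$ is *low* for this type if $r_i\le u_\ell/2$. The type and its customers are called *good* if both of the following hold:

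(G1) at most $16L^2n^{3/4}$ products of levels above $\ell$ have $r_i<\theta^*_i$;

(G2) in every batch of level $\ell$, at most one eighth of the products are low.

**LEMMA 6:** *At least half of the customers are good.*

PROOF: It suffices to show that $(t,r^t)$ is good with probability at least $1/2$ for each $t$. The expected number of products counted in (G1) is at most $4nL\cdot Tq=4L^2n^{3/4}$. Thus (G1) fails with probability at most $1/4$.

By (5), $Tq\le1/128$. The expected total request for a product of level $\ell$ and family $j$ is at most
$$u_\ell\Bigl(Tq+\frac{n}{32^j}\,p_j+\frac{np_j}{32^j}\Bigr)\le\frac{3u_\ell}{128}.$$
By Markov's inequality, this product is low with probability less than $1/16$. The coordinates are independent, so Chebyshev's inequality shows that a given batch of family $j$ violates (G2) with probability at most $16/n_j$. The sum over all batches of the level is at most
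$$\sum_{j<L}32^j\cdot\frac{16}{n_j}\le\frac{32\cdot2^{13(L-1)}}{n}\le\frac14 .\qquad■$$

**LEMMA 7:** *If a load $\theta$ covers a set $G$ of good customers with probability at least $1/2$, then $|G|<2^{12}\sqrt n$.*

PROOF: The stage of a customer of type $(t,r)$ is the stage of $t$. If every stage contains fewer than $\sqrt n/L$ members of $G$, there is nothing to prove. Otherwise let $w$ be the first stage that contains at least $\sqrt n/L$ members.

*Step 1: The load has little spare capacity.* For a member $v$ of stage $w$ and type $(t,r)$, let $U_v$ be the set of products of levels above $w$ with $\theta_i<\theta_i^*=r_i$. The load fails if $v$ demands any product in $U_v$. By (a), $(1-q)^{\sum_v|U_v|}\ge1/2$, and so $\sum_v|U_v|\le1/q$. Some such member therefore has $|U_v|\le Ln^{3/4}$.

Together with (G1) for this member, this shows that at most $17L^2n^{3/4}$ products of levels above $w$ have $\theta_i<\theta^*_i$. Write $\operatorname{lev}(i)$ for the level of $i$. Using $L^2\le4^{L-1}$ and $n^{1/4}\ge2^{16L}$, we get
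$$\sum_{\operatorname{lev}(i)>w}(\theta^*_i-\theta_i)^+\le17L^2n^{3/4}B^{L-1}u_w\le\frac{nu_w}{16}.$$
Since $|\theta|\le|\theta^*|$, it follows that
$$\sum_{\operatorname{lev}(i)\le w}\theta_i+\sum_{\operatorname{lev}(i)>w}(\theta_i-\theta^*_i)^+\le\Bigl(\frac87\cdot\frac{B}{B-1}+\frac1{16}\Bigr)nu_w\le\frac54\,nu_w.\tag{6}$$

Fix a stage $\ell=w+j\le L$ with $j\ge0$, and consider family $j$ of level $\ell$. Call a product of this family *protected* if $\theta_i\ge(1+32^{-j})u_\ell$. A protected product contributes at least $2u_w$ to the left side of (6) if $j=0$. It contributes at least $32^{-j}u_\ell=512^ju_w$ if $j\ge1$. In both cases the contribution is at least $2\cdot256^ju_w$. Hence the whole family has at most $5n_j/8$ protected products.

*Step 2: Stage $w+j$ contains fewer than $m_j:=2^{10-j}\sqrt n$ members of $G$.* Suppose otherwise. Choose exactly $m_j$ such members, and let $X$ be their total demand. By (5), $m_jp_j=8\cdot16^j/\sqrt n\le1/2$.

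Take two chosen customers $v$ and $v'$, whose steps lie in periods $b\le b'$ for family $j$. By (G2) and Step 1, batch $b$ contains at least
$$\Bigl(1-\frac58-\frac18-\frac18\Bigr)n_j=\frac{n_j}{8}$$
products that are unprotected and are low for neither customer. Let $i$ be one of them.

Up to the end of period $b$, product $i$ is requested only in its full standard quantity. Its coordinate in the label of $v$ is therefore $0$ or $u_\ell$, and since it is not low, it is $u_\ell$. Thus $v$ demands $u_\ell$ items of $i$ with probability $p_j$. If $b'=b$, the same is true of $v'$. If $b'>b$, then $j\ge1$, and $v'$ demands $u_\ell/32^j\le u_\ell/2$ items with probability $p_j$. In either case the two demands together exceed $\theta_i$.

Every other chosen customer demands $i$ with probability at most $p_j$. So the event that exactly $v$ and $v'$ demand $i$ has probability at least $p_j^2(1-m_jp_j)\ge p_j^2/2$. For fixed $i$, these events are disjoint for different pairs. Therefore
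$$\sum_i\Pr(X_i>\theta_i)\ge\binom{m_j}{2}\cdot\frac{n_j}{8}\cdot\frac{p_j^2}{2}\ge\frac{m_j^2\,n_j\,p_j^2}{64}=1 .$$
By (4), the chosen customers are covered with probability at most $e^{-1}<1/2$, which is a contradiction.

The stages before $w$ contain fewer than $\sqrt n$ members in total. Hence $|G|<\sqrt n+\sum_{j\ge0}2^{10-j}\sqrt n<2^{12}\sqrt n$. ■

PROOF OF THE LOWER BOUND IN THEOREM 1: Apply Lemma 4 to the good customers with $m=2^{12}\sqrt n$, taking $M$ large. By Lemmas 6 and 7, $F\ge ML\sqrt n/2^{13}$. With Lemma 5 this gives
$$F/R\ge2^{-17}L\sqrt n\tag{7}$$
whenever (5) holds.

Let $L=\lceil\Lambda/128\rceil$, and, for large $k$, let $n$ be the largest power of 256 that does not exceed $k/(4L)$. Then $4nL\le K$. Also $B^{L-1}\le2^\Lambda\le2Q/k$, so $2nB^{L-1}\le Q$. Finally,
$$n>\frac{k}{2^{10}L},\qquad L\le1+\log_2k,\qquad 2^{64L}\le2^{64+\Lambda/2}\le2^{64}\sqrt{2k}.$$
Hence $n\ge2^{64L}$ for all $k\ge k_0$, where $k_0$ is an absolute constant. For such $k$, (7) yields
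$$F/R\ge2^{-22}\sqrt{kL}\ge2^{-26}\Phi .$$
For $k<k_0$, the quantity $\Phi$ is bounded by an absolute constant, and every instance has $F/R\ge1$. ■

*Remark 2:* The proof of Lemma 4 requires only that the order be fixed at the start of each trip. Both lower bounds therefore remain valid for policies that may reorder all the unserved customers at every visit to the depot.

## 5. THE INFINITE-HORIZON PROBLEM

We now consider the periodic problem of [8], with $N\ge2$. Every customer must be served once in each cycle, and a cycle must be completed before the next one begins. The demands are drawn independently in every cycle from the same distributions. The vehicle keeps its stock and need not return to the depot between cycles. A cycle ends when its last service is completed.

The average cost of a policy is the upper limit, as $H\to\infty$, of the expected cost of the first $H$ cycles divided by $H$. Let $R_\infty$ be the infimum of the average cost over policies that choose the order within each cycle dynamically. Let $F_\infty$ be the infimum over policies that use one predefined order in all cycles. Repeating a finite-horizon policy shows that $R_\infty\le R$ and $F_\infty\le F$. Let $\rho_\infty(K,Q)$ be the supremum of $F_\infty/R_\infty$ over all instances.

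**THEOREM 3:** *For all positive integers $K$ and $Q$, with the constant $c$ from the proof of Theorem 1,*
$$c\,\Phi\le\rho_\infty(K,Q)\le2^{14}\,\Phi .$$

PROOF: For the lower bound, consider the setting of Lemma 4. In a fixed cyclic order, any $m$ consecutive members of $\mathcal G$ are distinct. The argument of that lemma shows that at least $H|\mathcal G|/(2m)$ trips are started, in expectation, during the first $H$ cycles. All but at most one of them are completed, so $F_\infty\ge|\mathcal G|/m$. Since $R_\infty\le R$, inequality (7) also holds for $F_\infty/R_\infty$. The rest of the argument is unchanged.

For the upper bound, let $\gamma>R_\infty$ and take a dynamic policy whose average cost is less than $\gamma$. Let $P$ be the cost of a shortest path through all the customers, and let $\delta=\min_vc_{0v}$. Each cycle costs at least $P$. Thus $P\le\gamma$, and $c_{0v}\le\delta+\gamma$ for every customer $v$.

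Put $h=\max\{1,\lfloor\delta/\gamma\rfloor\}$ and divide the cycles after the first into windows of $h$ cycles. Some window has expected cost at most $h\gamma$. Fix a history at the start of this window for which the conditional expected cost is also at most $h\gamma$, and let $\theta$ be the stock at that moment. The window begins and ends at a customer's site.

*Case 1: $\delta\le\gamma$.* Here $h=1$. A finite-horizon policy can load $\theta$, drive directly to the first stop of the window, imitate the policy for one cycle, and return to the depot. Hence $R\le\gamma+2(\delta+\gamma)\le5\gamma$. By Theorem 1, $F_\infty\le F\le5\cdot2^{11}\Phi\gamma$.

*Case 2: $\delta>\gamma$.* If the vehicle visits the depot during the window, the window costs at least $2\delta\ge2h\gamma$. By Markov's inequality, this has probability at most $1/2$. Hence $\theta$ covers the total demand of $h$ cycles with probability at least $1/2$.

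This total does not depend on the order of service. The list $I$ formed by $h$ repetitions of the order of the shortest path is therefore safe. Since $\delta\le2h\gamma$,
$$\lambda(I)\le2hP+2(\delta+\gamma)\le8h\gamma .$$
Lemma 1 applies to this list, because repeated visits have independent demands. Serving the list repeatedly gives $F_\infty\le32\gamma$.

In both cases $F_\infty\le2^{14}\Phi\gamma$. Letting $\gamma\downarrow R_\infty$ completes the proof. ■

## 6. CONCLUSIONS

We determined, up to absolute constant factors, the worst-case cost of fixing the customer order in the unified load model with independent customers, metric costs and no postponement of service. The constant-factor guarantee known for one product does not extend to many products. For $K\ge2$ and $Q\ge K^2$, the worst-case ratio is of order $\sqrt{K\log K}$, both for a single cycle and in the long-run average. The logarithm counts the scales of demand size that can interact in one compartment, and it disappears when the capacity is at most a constant multiple of $K$.

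These are worst-case results about orders of magnitude. We did not optimize the constants, and the lower bounds give no useful numerical information for small $K$. The upper bound starts from an optimal dynamic policy, so it does not provide a polynomial-time method for finding a good order. Future research could address such a method, as well as the exact dependence of the ratio on the number of customers.
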